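# Contextual Bandits for Smooth Heavy-Tailed Context Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz contextual bandits with margin exponent $\alpha$ and tail exponent $\beta$, Zhao et al. (2025) give the regret rate $T^{1-\frac{(\alpha+1)\beta}{\alpha+(d+2)\beta}}+T^{1-\beta}$. Their lower bound uses a discontinuous context density. We determine how far this rate can be improved when the density has smoothness $\gamma$. Under the usual minimal mass condition, the exponent improves if and only if $\alpha>1$, $\beta>1/(d+2)$ and $\gamma>\alpha/\beta$. We find the exact exponent, which can jump at $\alpha=1$ and, for $\alpha>1$, loses its dependence on $d$ as $\gamma\to\infty$. We also find the exact exponent without the minimal mass condition, where it can be worse than the published one. Finally, we determine the price of not knowing $\alpha$. One policy is optimal for all $\alpha\le d+1$, while beyond this threshold adaptation can cost a power of $T$ in every dimension $d\ge2$. All upper and lower bounds match up to logarithmic factors.

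## 1 Introduction

In a nonparametric contextual bandit, a learner observes a context in $\mathbb R^d$, pulls an arm, and receives a noisy reward whose mean is an unknown Lipschitz function of the context. The classical theory assumes a context density $f$ that is bounded below on a compact set (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013). Zhao et al. (2025) replace this assumption by the tail condition $\mathrm P(f(X)\le u)\lesssim u^\beta$. Their rate is $T^{1-\theta_1}$, with

$$\theta_1=\min\Big\{\frac{(\alpha+1)\beta}{\alpha+(d+2)\beta},\ \beta\Big\}.$$

Their lower bound places the contexts on many tiny balls, with a density that jumps at the boundary of each ball. The distributions that motivate the problem, such as the Gaussian and Student distributions, have smooth densities. We ask whether smoothness of $f$ permits a smaller regret, with no further assumption on the rewards.

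When $\alpha>1$, the best arm cannot change within a connected region of positive density. A hard instance therefore needs many separate regions. Smoothness ties the width of a region to its height: a region of density $m$ has width at least of order $m^{1/\gamma}$. Many small regions can then exist only in the tail, whose mass is limited by $\beta$. The margin, the tail and the smoothness of $f$ thus interact.

Two new exponents describe the outcome. Put $\beta'=\beta\gamma/(\gamma+d)$ and

$$\theta_2=\min\Big\{\frac{(\alpha+1)\beta'}{\alpha+2\beta'},\ \beta'\Big\},\qquad
\theta_3=\begin{cases}\theta_1&\text{if }\beta\le\frac1{d+2}\text{ or }\gamma\le\frac\alpha\beta,\\[2pt] \frac{1+\beta\gamma}{\gamma+d+2}&\text{otherwise, if }\beta'\le\frac12,\\[2pt] \theta_2&\text{otherwise.}\end{cases}$$

| | Conditions on $f$ | $\alpha\le1$ | $\alpha>1$ |
|---|---|---|---|
| Perchet & Rigollet (2013) | bounded above and below on a cube | $\frac{\alpha+1}{d+2}$ | $\frac{\alpha+1}{d+2}$ |
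| Zhao et al. (2025) | tail | $\theta_1$ | $\theta_1$ |
| This work, class $\mathcal G_\alpha$ | tail, smooth, minimal mass | $\theta_1$ | $\theta_3$ |
| This work, class $\mathcal F_\alpha$ | tail, smooth | $\min\{\theta_1,\theta_2\}$ | $\theta_2$ |

*Table 1. The exponent $\theta$ in the regret $T^{1-\theta}$. The first two rows show the published upper bounds for $\alpha\le d$. The last two rows are minimax exponents for all $\alpha\geq0$.*

For example, take $d=10$, $\alpha=2$ and $\beta=1/2$. The rate of Zhao et al. is $T^{13/16}$. The minimax regret over $\mathcal G_\alpha$ is $T^{21/32}$ when $\gamma=20$, and its exponent tends to $1/2$ as $\gamma\to\infty$.

### 1.1 Contribution

- We prove the four lower bounds in the last two rows of Table 1.
- We attain them with an elimination method that learns the connected regions from the contexts and checks its conclusions by random audits.
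- We find the exact tradeoff between the regret for $\alpha\le1$ and the regret for $\alpha>1$. The improvement requires no knowledge of $\alpha$ as long as $\alpha\le d+1$, and this threshold is sharp for $d\ge2$.

Complete proofs are in the appendices.

## 2 Related Work

**Nonparametric contextual bandits.** For densities bounded below, Perchet & Rigollet (2013) and Reeve et al. (2018) adapt to the margin exponent at no polynomial cost. Jiang & Ma (2025) show that such a cost appears when the number of batches is limited. In our setting it appears for fully sequential policies. Our proof hides a bump in a rarely explored region, as in the lower bounds for unknown reward smoothness of Locatelli & Carpentier (2018), Hadiji (2019) and Gur et al. (2022). Our audits are a spatial version of the random checks used in nonstationary bandits (Auer et al., 2019; Suk & Kpotufe, 2023).

**Densities that are not bounded below.** Gadat et al. (2016) identify the roles of the tail and minimal mass conditions in classification. Zhao & Lai (2021) analyze adaptive nearest neighbors in that setting. The work closest to ours is Zhao et al. (2025). The low density scale used by our clustering step is known from density estimation (Patschkowski & Rohde, 2016).

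**Margins and clusters.** It is known that a Lipschitz function with margin exponent above one cannot change sign where the density is bounded below (Audibert & Tsybakov, 2005, Proposition 3.4; Rigollet & Zeevi, 2010, Proposition 2.1). Lemma 1 is a version of this fact. Pooling labels over estimated density clusters is standard in semi-supervised learning (Rigollet, 2007; Singh et al., 2008), where the link between clusters and labels is assumed. Here the link follows from the margin condition, and we determine its exact value in terms of regret.

## 3 Preliminaries

The contexts $X_t\in\mathbb R^d$ are i.i.d., independent of the past, with density $f$ and law $\mu$. The arm set $\mathcal A$ has fixed size $K\ge2$. Pulling $A_t$ yields $Y_t=\eta_{A_t}(X_t)+W_t$. The gap of arm $a$ is $\Delta_a=\max_b\eta_b-\eta_a$, and the expected regret is

$$R=\mathbb E\sum_{t=1}^T\Delta_{A_t}(X_t).$$

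Policies may be randomized and may depend on $T$, which we take to be at least $8$.

**Assumption 1.** For some $\alpha\ge0$ and $\beta\in(0,1]$, and for all arms $a$ and all $u>0$:

(a) $\mathrm P(0<\Delta_a(X)<u)\le C_\alpha u^\alpha$;

(b) given the past, $X_t$ and $A_t$, the noise $W_t$ is centered and $\sigma^2$-subgaussian;

(c) $\eta_a$ is $L$-Lipschitz on $\mathbb R^d$;

(d) $\mathrm P(f(X)\le u)\le C_\beta u^\beta$;

(e) $\Delta_a\le M$ on the support of $f$.

These are the conditions of Zhao et al. (2025), without their restriction $\alpha\le d$. We take $\beta\le1$ because (d) with $\beta>1$ forces $\{f>0\}$ to have finite volume.

**Assumption 2 (smooth density).** For some $\gamma,\kappa>0$, we have $f(x')\ge f(x)/2$ whenever $\|x'-x\|\le\kappa f(x)^{1/\gamma}$.

**Example 1.** Every Hölder density of order $\gamma\le2$ satisfies Assumption 2.

**Example 2.** For any $\gamma>0$, Assumption 2 holds if $f^{1/\gamma}$ is Lipschitz. In particular, Gaussian, Student and Cauchy densities satisfy it for every $\gamma$.

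For $\gamma>2$, the assumption requires $f$ to be flat near its zeros, as in the classes of Ray & Schmidt-Hieber (2017). Remark 2 treats ordinary Hölder balls of higher order.

**Assumption 3 (minimal mass; Gadat et al., 2016).** $\mu(B(x,r))\ge c_0f(x)r^d$ for all $x$ and all $r\le1$.

Let $\mathcal F_\alpha$ be the class of problems satisfying Assumptions 1 and 2. Let $\mathcal G_\alpha\subseteq\mathcal F_\alpha$ be the subclass that also satisfies Assumption 3. For either class $\mathcal H$, we write $\theta(\mathcal H)$ for its exponent in Table 1.

Under Assumption 2 the set $\{f>0\}$ is open. The next lemma explains the role of $\alpha=1$.

**Lemma 1.** Consider a problem in $\mathcal F_\alpha$ with $\alpha>1$, and a connected component $\Omega$ of $\{f>0\}$. For each arm $a$, either $\Delta_a=0$ on all of $\Omega$, or $\Delta_a>0$ almost everywhere on $\Omega$. At least one arm is of the first kind.

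The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$, $K$ and the parameters in the assumptions. The symbol $\lessapprox$ also hides a power of $\ln T$. The volume of the unit ball is $v_d$.

## 4 Minimax Analysis

In all lower bounds, $C_\beta$ is at least a constant depending on $d,\gamma,\kappa$, and $c_0$ is at most a constant depending on $d$. The other constants are arbitrary positive numbers.

**Theorem 1.** For every $\alpha\ge0$ and $\mathcal H\in\{\mathcal F_\alpha,\mathcal G_\alpha\}$,

$$\inf_\pi\sup_{\mathcal H}R\gtrsim T^{1-\theta(\mathcal H)}.$$

This holds even if the policy knows $f$.

*Proof (outline).* There are two ways to detect a gap $u$ at a point of density $m$. The first uses a ball of radius $u$, which under Assumption 3 receives at least of order $Tmu^d$ contexts. The second uses the connected region around the point, which receives at least of order $Tm^{1+d/\gamma}$ contexts; it is available when $\alpha>1$. Detection needs $u^{-2}$ samples, so the two methods can fail below the densities

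$$m_1(u)=(Tu^{d+2})^{-1},\qquad m_2(u)=(Tu^2)^{-\gamma/(\gamma+d)}.$$

For a threshold function $m_*$, define

$$\Phi[m_*]=\sup_{0<u\le1}Tu\min\{u^\alpha,m_*(u)^\beta\}.$$

Appendix A shows that

$$\Phi[m_1]=T^{1-\theta_1},\qquad\Phi[m_2]=T^{1-\theta_2},\qquad\Phi[m_1\wedge m_2]=T^{1-\theta_3}.\tag{1}$$

Appendix B realizes these three quantities by a wide plateau, by scattered islands, and by tightly packed islands, respectively. ∎

**Remark 1.** Theorem 6 of Zhao et al. (2025) states the bound $\tilde O(T^{1-\theta_1})$ without a minimal mass condition. Since $\theta_2<\theta_1$ for all small $\gamma$, Theorem 1 shows that this bound cannot hold uniformly under their stated assumptions. For instance, $d=\gamma=2$, $\alpha=1$ and $\beta=1/5$ give a lower bound of $T^{9/10}$, whereas $T^{1-\theta_1}=T^{4/5}$.

The second lower bound concerns a learner who does not know whether $\alpha>1$. For $\alpha>1$, put

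$$\zeta=1-\frac{\alpha\beta}{\alpha+(d+1)\beta}.$$

**Theorem 2.** Let $0\le\alpha_0\le1<\alpha$. There is $c'>0$ such that, for $\sqrt T\le U\le c'T$, every policy with $\sup_{\mathcal G_{\alpha_0}}R\le U$ satisfies

$$\sup_{\mathcal G_\alpha}R\gtrsim(T/U)^\zeta.$$

## 5 Cluster Elimination with Random Audits

The method has an audit rate $p\in[0,1]$. It uses $L,M,\sigma,\gamma,\kappa$, but does not use $f$, $\alpha$ or $\beta$. After one arbitrary pull, it runs in blocks of rounds $(n,2n]$ for $n=1,2,4,\dots$. All tests and audits restart with each block. Let $\lambda=C_1\ln T\ge M$ for a large constant $C_1$, and let $\omega=2L\sqrt d$.

**Clusters.** At the start of a block, tile $\mathbb R^d$ by cubic *bins* of side $h$, where

$$h^{\gamma+d}=(\kappa/\sqrt d)^\gamma\,\frac{\lambda}{8n}.$$

A bin is *heavy* if it contains at least $\lambda$ of $X_1,\dots,X_n$. Link two heavy bins if their closures meet. A *cluster* is the union of the bins in one component of this graph.

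**Cubes.** For $u>0$, let $\ell(u)$ be the largest $\ell\in\{1,\frac12,\frac14,\dots\}$ with $6\omega\ell\le u$. We use the half-open dyadic cubes with sides between $\ell(1/T)$ and $1$. The cube of side $\ell$ containing $x$ is $Q_\ell(x)$. Put

$$n_\ell=K\big(\lfloor4\lambda^2/(\omega\ell)^2\rfloor+1\big).$$

**Tests.** A *cell* is a cube or a cluster. In round $t$, the method draws $A_t$ uniformly from an active set $\mathcal A_t$. Mean rewards may be unbounded, so we subtract a baseline $y_t$, the first reward of the block observed in $Q_1(X_t)$. For $a,b\in\mathcal A_t$, the variable

$$Z_t^{ab}=|\mathcal A_t|(Y_t-y_t)\big(\mathbf 1(A_t=b)-\mathbf 1(A_t=a)\big)$$

is an unbiased estimate of $\eta_b(X_t)-\eta_a(X_t)$. A cell $G$ *rejects* $a$ for the rest of the block as soon as, for some $b$,

$$\sum Z_t^{ab}>\lambda\sqrt N+\begin{cases}\omega\ell N&\text{if $G$ is a cube of side }\ell,\\0&\text{if $G$ is a cluster.}\end{cases}\tag{2}$$

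The sum is over the $N$ rounds of the block so far with $X_t\in G$ and $a,b\in\mathcal A_t$.

The cluster test makes no allowance for bias. Lemma 1 justifies this when $\alpha>1$, and the audits protect the learner when $\alpha\le1$.

**Algorithm 1 (round $t$ of a block).**

1. If $X_t$ is the first context of the block in $Q_1(X_t)$, pull any arm, store the baseline, and end the round. This is an *opening round*.
2. If $X_t$ lies in a cube under audit, let $Q^*$ be the largest such cube. Let $\mathcal A_t$ consist of the arms rejected by no cube containing $Q^*$. This is an *audit round*.
3. Otherwise, let $\mathcal A_t$ consist of the arms rejected by no cell containing $X_t$. This is an *ordinary round*.
4. If $\mathcal A_t$ is empty, replace it by $\mathcal A$. Pull a uniform arm from $\mathcal A_t$ and update the tests (2).
5. For each side $\ell$, if $Q_\ell(X_t)$ has never been under audit, start an audit of it with probability $p\ell$. The audit lasts for the next $n_\ell$ contexts that fall in this cube.
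6. If there is a point $x$ such that every arm is rejected by some cell containing $x$, raise the *alarm*: delete all clusters for the rest of the block.

**Theorem 3.** Let $\mathcal H\in\{\mathcal F_\alpha,\mathcal G_\alpha\}$. Uniformly over $\mathcal H$, Algorithm 1 satisfies the following.

(1) If $\alpha\le1$ and $p>0$, then $R\lessapprox T^{1-\theta(\mathcal H)}+1/p$.

(2) If $\alpha>1$ and $0\le p\le T^{-1/2}$, then $R\lessapprox T^{1-\theta(\mathcal H)}+(Tp)^\zeta$.

Taking $p=1$ in the first case and $p=0$ in the second shows that all four bounds of Theorem 1 are tight up to logarithmic factors.

**Remark 2.** If $f$ is known, the learner can take the components of $\{f>0\}$ as clusters. All our theorems then remain true with Assumption 2 replaced by membership in an ordinary Hölder ball of any order $\gamma>0$ and large enough radius. See Appendix F.9.

## 6 Adaptation to the Margin

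Fix $\alpha_0\le1<\alpha$. Suppose that the learner must keep the regret over $\mathcal G_{\alpha_0}$ below $U$, where $T^{1-\theta(\mathcal G_{\alpha_0})}\le U\le c'T$. By Theorems 1–3 with $p=1/U$, the best possible regret over $\mathcal G_\alpha$ is

$$T^{1-\theta(\mathcal G_\alpha)}+(T/U)^\zeta,$$

up to logarithmic factors in both guarantees. The same statement holds with $\mathcal F$ in place of $\mathcal G$. Comparing the two terms gives a sharp threshold.

**Theorem 4.** (1) With $p=T^{-(d+1)/(d+3)}$, Algorithm 1 is minimax optimal up to logarithmic factors on both $\mathcal F_\alpha$ and $\mathcal G_\alpha$, for every $\beta\in(0,1]$ and every $\alpha\in[0,d+1]$. If $d=1$, this holds for every $\alpha\geq0$.

(2) Let $d\ge2$ and $\alpha>d+1$. If $\beta$ is close enough to $1$ and $\gamma$ is large enough, there is $\varepsilon>0$ with the following property. For large $T$, every policy has worst-case regret at least $T^{1-\theta(\mathcal H)+\varepsilon}$ on $\mathcal H=\mathcal G_1$ or on $\mathcal H=\mathcal G_\alpha$.

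In particular, a single policy achieves the improved rates throughout the range $\alpha\le d$ considered by Zhao et al. (2025).

## 7 Conclusion

For smooth densities with minimal mass, the exponent of Zhao et al. (2025) can be improved exactly when $\alpha>1$, $\beta>1/(d+2)$ and $\gamma>\alpha/\beta$, and $\theta_3$ is the limit of the improvement. Without minimal mass, the minimax exponent can lie on either side of theirs. The margin exponent need not be known when it is at most $d+1$.

We have not optimized the logarithmic factors or the dependence on the number of arms. Two questions remain open: adaptation to $\gamma$, and the regret for unknown Hölder densities of order above two that are not flat near their zeros.

## A Examples and Exponents

**Example 1.** The case $\gamma\le1$ is immediate. For $1<\gamma\le2$, we have $|f(x+y)-f(x)-\nabla f(x)\cdot y|\le H\|y\|^\gamma$. Take $y$ opposite to the gradient, with norm $(f(x)/H)^{1/\gamma}$. Since $f\ge0$, we get $\|\nabla f(x)\|\le2H^{1/\gamma}f(x)^{1-1/\gamma}$. Hence $\|y\|\le\kappa f(x)^{1/\gamma}$ implies
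$$f(x+y)\ge(1-2H^{1/\gamma}\kappa-H\kappa^\gamma)f(x),$$
and a small $\kappa$ suffices.

**Example 2.** If $f^{1/\gamma}$ is $H$-Lipschitz, take $\kappa=(1-2^{-1/\gamma})/H$. For the listed densities, $f^{1/\gamma}\|\nabla\ln f\|$ is bounded.

**Proof of (1).** Write $u=T^{-z}$ with $z\geq0$, and put

$$L_0(z)=(1+\alpha)z,\qquad L_1(z)=\beta+(1-(d+2)\beta)z,\qquad L_2(z)=\beta'+(1-2\beta')z.$$

The three exponents are the minima of $L_0\vee L_1$, $L_0\vee L_2$ and $L_0\vee L_1\vee L_2$. For $i=1,2$, the minimum of $L_0\vee L_i$ is attained at $0$ if $L_i$ is nondecreasing, and at the crossing point otherwise. This gives $\theta_1$ and $\theta_2$.

Next, $L_1\ge L_2$ exactly on $[0,z_0]$, where $z_0=1/(\gamma+d+2)$, and $L_1(z_0)=(1+\beta\gamma)z_0$. If $\beta\le1/(d+2)$ or $\beta\gamma\le\alpha$, then $L_0\vee L_1$ has a minimizer in $[0,z_0]$. The third minimum is then $\theta_1$.

Otherwise, the maximum of the three lines equals the decreasing function $L_1$ on $[0,z_0]$, and equals $L_0\vee L_2$ afterwards. Its minimum is $L_1(z_0)$ if $\beta'\le1/2$, and $\theta_2$ if $\beta'>1/2$. In both cases $\theta_3>\theta_1$, because the unique minimizer of $L_0\vee L_1$ lies beyond $z_0$, where $L_2>L_1$. ∎

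## B Proof of Theorem 1

Let $\phi_0$ be even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. Choose it so that $\phi_0$ and $\phi_0^\gamma$ are both $C^\infty$; the usual construction from $e^{-1/t}$ does this. Put

$$\phi(x)=\prod_{i=1}^d\phi_0(x_i),\qquad\Lambda=\max\Big\{1,\frac{\kappa\|\nabla\phi\|_\infty}{1-2^{-1/\gamma}}\Big\}.$$

A *bump* of height $m$ and width $s$ is a translate of $m\phi^\gamma(x/s)$.

Let $m$ be small, and put $D=m^{(\beta-1)/d}\ge1$. Given $s\in[\Lambda m^{1/\gamma},D]$ and $\rho\ge s$, we build a density in two parts.

- The *tail* consists of $\lceil D/s\rceil^d$ bumps of height $m$ and width $s$, centered on a cubic grid of spacing $8\rho$. Its mass lies between $m^\beta$ and $8^dm^\beta$.
- The *bulk* is one bump of width $\Lambda$ that carries the remaining mass. Its height is at most $1$, and it lies at distance more than $1$ from the tail.

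**Lemma 2.** This density satisfies Assumptions 1(d) and 2. If $\rho=s$, it also satisfies Assumption 3.

The noise is $N(0,\sigma^2)$, and every arm other than arm 2 has mean zero.

**Lemma 3.** Let $g_1,\dots,g_J\ge0$ be positive on disjoint sets, with $T\int g_j^2\,d\mu\le\sigma^2/4$. For every policy, some choice of signs in $\eta_2=\sum_j\pm g_j$ gives $R\ge\frac T4\sum_j\int g_j\,d\mu$.

Fix $u\in(0,1]$ and $\epsilon=\min\{L,M\}/2$. In each construction, we take

$$m=c\min\{u^{\alpha/\beta},m_*(u)\},$$

where $c>0$ is a small constant. Every $\eta_2$ below is $\epsilon$-Lipschitz and bounded by $M$.

**Islands, for any $\alpha$.** We use two choices:

- *Packed:* $m_*=m_1\wedge m_2$ and $s=\rho=\max\{u,\Lambda m^{1/\gamma}\}$.
- *Scattered:* $m_*=m_2$, $s=\Lambda m^{1/\gamma}$ and $\rho=1$.

Let $I_j$ be the support of the $j$-th tail bump, and put $g_j(x)=\epsilon(u-\operatorname{dist}(x,I_j))_+$. These functions have disjoint supports, since the $I_j$ are at least $4u$ apart.

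Each gap is almost surely $0$ or $\epsilon u$. It is positive with probability at most $8^dc^\beta u^\alpha\le C_\alpha(\epsilon u)^\alpha$, so Assumption 1(a) holds. By the definitions of $m_1$ and $m_2$, both choices give $T\int g_j^2d\mu\lesssim Tu^2ms^d\lesssim c$. Lemma 3 therefore yields

$$R\gtrsim Tum^\beta\asymp Tu\min\{u^\alpha,m_*(u)^\beta\}.\tag{3}$$

The packed instances belong to $\mathcal G_\alpha$, and the scattered ones to $\mathcal F_\alpha$.

**A plateau, for $\alpha\le1$.** Take $m_*=m_1$ and $s=\rho=D$. Then $f=m$ on a cube of side $2D$. This cube contains $\asymp(D/u)^d$ disjoint open balls $B(z_j,u)$. Put $g_j(x)=\epsilon(u-\|x-z_j\|)_+$. For all $r>0$,

$$\mathrm P(0<\Delta_a(X)<r)\lesssim m^\beta\min\{1,r/(\epsilon u)\}\le c^\beta(r/\epsilon)^\alpha,\tag{4}$$

where the last step uses $\alpha\le1$. Hence the instances belong to $\mathcal G_\alpha$ for small $c$. Moreover, $T\int g_j^2d\mu\lesssim Tmu^{d+2}\le c$, so (3) holds again.

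Taking suprema over $u$ and using (1) and $\mathcal G_\alpha\subseteq\mathcal F_\alpha$ proves all four bounds. Each construction uses a single density, so knowing $f$ does not help. ∎

## C Proof of Theorem 2

Use the plateau density of Appendix B with $m=cu^{\alpha/\beta}$. Put $q=v_dmu^d$, and choose $u$ so that

$$\epsilon uqT=8U.$$

Then $u^{d+1+\alpha/\beta}\asymp U/T$, and $u\le1/3$ if $c'$ is small. The plateau contains $J\asymp m^{\beta-1}u^{-d}$ disjoint open balls $B(z_j,3u)$.

Let $I$ be the support of the tail bump. Instance $0$ has $\eta_2(x)=-\epsilon(u-\operatorname{dist}(x,I))_+$. It belongs to $\mathcal G_\alpha$ by the argument used for the islands. Instance $j\geq1$ adds $\epsilon(3u-\|x-z_j\|)_+$ to $\eta_2$.

In instance $j$, a positive gap smaller than $r\le\epsilon u$ occurs only within distance $r/\epsilon$ of the sphere $\|x-z_j\|=2u$. This shell has mass $\lesssim mu^d\,r/(\epsilon u)$. Since $mu^d\le m^\beta\le c^\beta u^{\alpha_0}$, inequality (4) holds with $\alpha_0$ in place of $\alpha$. Thus instance $j$ belongs to $\mathcal G_{\alpha_0}$.

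Suppose that the regret on instance $0$ is at most $c_1J/u$, for a small constant $c_1$. Let $N_j$ be the expected number of pulls of arm 2 in $B(z_j,3u)$ under instance $0$. Each costs $\epsilon u$, so some $j$ has $N_j\le c_1/(\epsilon u^2)$. This has two consequences when $c_1$ is small.

First, the Kullback–Leibler divergence between the histories under instances $0$ and $j$ is at most $N_j(3\epsilon u)^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Second, $u\gtrsim U/T$ gives $Uu\gtrsim U^2/T\ge1$. Hence $N_j\le2U/(\epsilon u)=Tq/4$.

Under instance $j$, arm 2 is better than all others by at least $\epsilon u$ on $B(z_j,u)$, a ball of mass $q$. Since $X_t$ is independent of the past, the probability of $\{X_t\in B(z_j,u),A_t\ne2\}$ differs by at most $q/2$ between the two instances. The regret on instance $j$ is therefore at least

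$$\epsilon u(Tq-N_j-Tq/2)\ge\epsilon uTq/4=2U.$$

This contradicts the hypothesis. So the regret on instance $0$ exceeds $c_1J/u\asymp u^\alpha T/U\asymp(T/U)^\zeta$. ∎

## D Proof of Theorem 3

There are $O(\ln T)$ blocks and $O(\ln T)$ cube sides. It suffices to bound the regret of one complete block of length $n\le T$. We begin with four lemmas.

**Lemma 4.** With probability $1-O(1/T)$, the following event $E$ holds.

(i) Every heavy bin has mass above $\lambda/(8n)$, and every bin of mass at least $2\lambda/n$ is heavy.

(ii) At all times, every sum in (2) is within $\lambda\sqrt N$ of the sum of $\eta_b(X_t)-\eta_a(X_t)$ over the same rounds.

Let $Q$ be a cube of side $\ell$. Call round $t$ a *witness* for $(Q,a)$ if $X_t\in Q$, $a\in\mathcal A_t$, and some $b\in\mathcal A_t$ has $\eta_b(X_t)-\eta_a(X_t)\ge3\omega\ell$.

**Lemma 5.** On $E$, a cube never rejects an arm that is optimal at one of its points. After $n_\ell$ witnesses for $(Q,a)$, the cube $Q$ has rejected $a$.

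From now on, $\sum_Q$ runs over the cubes of side $\ell$.

**Lemma 6.** For $v\ge1/T$,
$$\sum_Q\min\{\mu(Q),v\}\lessapprox(v\ell^{-d})^\beta+v^{\beta'}.$$
Under Assumption 3, the term $v^{\beta'}$ can be omitted.

**Lemma 7.** On $E$, each cluster lies in one component of $\{f>0\}$. There is a constant $C$ such that, for $C(\lambda/n)^{\gamma/(\gamma+d)}\le m\le1$, the set $\{f>m\}$ is covered by $\lessapprox m^{\beta-1-d/\gamma}$ clusters.

### D.1 Charging the regret to cubes

The complement of $E$ contributes $O(1)$ to the regret. All costs below are multiplied by $\mathbf 1_E$; we do not condition on $E$.

The expected number of opening rounds is at most $\sum_Q\min\{T\mu(Q),1\}$ with $\ell=1$. By Lemma 6, this is $\lessapprox T^{1-\beta}$ on $\mathcal G_\alpha$ and $\lessapprox T^{1-\beta'}$ on $\mathcal F_\alpha$. Taking $u=1$ in $\Phi$ shows that both are within the claimed bounds.

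For the other rounds, put $\delta_t=\min_{b\in\mathcal A_t}\Delta_b(X_t)$. By Lemma 5, on $E$ we have $\delta_t=0$ in audit rounds and after the alarm. Before the alarm, the set in step 3 is nonempty. Hence the replacement in step 4 never occurs on $E$.

Call $(t,a)$ a *pair* if $a\in\mathcal A_t$ and $\Delta_a(X_t)>2/T$. Its *cost* is $\Delta_a(X_t)$. The remaining regret is at most $2$ plus the total cost of all pairs. Call a pair *regular* if $\Delta_a(X_t)\ge2\delta_t$.

Let $C_2=\max\{12\omega,M\}$, so that $u\le C_2\ell(u)$ for $u\le M$. Define

$$V_\ell=\bigcup_a\{x:0<\Delta_a(x)\le(C_2+\omega)\ell\},\qquad F_\ell=\ell\sum_Q\min\{T\mu(Q\cap V_\ell),\ell^{-2}\}.$$

We have $\mu(V_\ell)\lesssim\ell^\alpha$. Together with Lemma 6 at $v=1/(T\ell^2)$, this gives

$$F_\ell\lessapprox T\ell\min\{\ell^\alpha,\ m_1(\ell)^\beta+m_2(\ell)^\beta\},\tag{5}$$

where the $m_2$ term is absent on $\mathcal G_\alpha$.

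For a regular pair $(t,a)$, let $Q$ be the cube of side $\ell(\Delta_a(X_t))$ containing $X_t$. We charge the pair to a cube as follows.

- *First kind.* If the round is ordinary, or is an audit round with $Q^*\subseteq Q$, charge it to $Q$. The round is a witness for $(Q,a)$, and $Q$ has not yet rejected $a$.
- *Second kind.* If it is an audit round with $Q^*\supsetneq Q$, charge it to $Q^*$.

A cube of side $\ell$ receives at most $Kn_\ell\lessapprox\ell^{-2}$ charges of each kind. For the first kind this is Lemma 5. For the second, each cube is audited at most once. Every pair charged to such a cube has cost at most $C_2\ell$, and its context lies in the intersection of the cube with $V_\ell$. Therefore

$$\mathbb E[\text{cost charged to cubes of side }\ell]\lessapprox F_\ell.\tag{6}$$

### D.2 The case $\alpha\le1$

The pairs that are not regular cost at most $2K\sum_t\delta_t\mathbf 1(\delta_t>1/T)$.

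**Lemma 8.** If $p>0$, then $\mathbb E\big[\mathbf 1_E\sum_t\delta_t\mathbf 1(\delta_t>1/T)\big]\lessapprox1/p+\max_\ell F_\ell$.

By (5), $\max_\ell F_\ell$ is $\lessapprox\Phi[m_1]$ on $\mathcal G_\alpha$ and $\lessapprox\Phi[m_1]+\Phi[m_2]$ on $\mathcal F_\alpha$. Part (1) follows from (6), Lemma 8 and (1).

### D.3 The case $\alpha>1$

By Lemmas 1 and 7, on $E$ each cluster $S$ has an arm $b_S$ that is optimal throughout $S$. By Lemma 4, $S$ never rejects $b_S$. By Lemma 5, neither does any cube meeting $S$. Hence there is no alarm, $b_S$ is active whenever $X_t\in S$, and all pairs are regular.

**Bound for audit rounds.** Fix a cube $Q$ of side $\ell$.

If $Q$ receives a charge of the first kind, then $5\omega\ell\le\Delta_a\le(C_2+\omega)\ell$ on all of $Q$, so $Q\subseteq V_\ell$. If the charge comes from an audit round, some cube inside $Q$ has been audited. This has probability at most $\min\{1,2Tp\ell\mu(Q)\}$, and the total cost of these charges is $\lessapprox1/\ell$.

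A charge of the second kind requires an audit of $Q$ itself, which has probability at most $\min\{1,Tp\ell\mu(Q)\}$. Given that this audit starts, the expected number of its contexts in $V_\ell$ is at most $n_\ell\,\mu(Q\cap V_\ell)/\mu(Q)$.

For both kinds, the expected cost is thus $\lessapprox\min\{Tp\,\mu(Q\cap V_\ell),1/\ell\}$. It vanishes if $p=0$. Otherwise, sum over $Q$ and apply Lemma 6 with $v=1/(Tp\ell)$. The result is

$$\lessapprox Tp\min\big\{\ell^\alpha,\ (Tp\ell^{d+1})^{-\beta}+(Tp\ell)^{-\beta'}\big\}\le(Tp)^\zeta+(Tp)^{1-\frac{\alpha\beta'}{\alpha+\beta'}}.$$

The terms involving $\beta'$ are absent on $\mathcal G_\alpha$. On $\mathcal F_\alpha$, the last term is at most $T^{1-\theta_2}$, because $Tp\le\sqrt T$ and

$$\frac{\alpha+\beta'-\alpha\beta'}{2(\alpha+\beta')}\le\frac{\alpha+\beta'-\alpha\beta'}{\alpha+2\beta'}\le1-\theta_2.$$

**Bound for ordinary rounds.** Fix an arm $a$. We form disjoint *groups* of rounds in which $a$ is active.

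- Each cluster $S$ on which $\Delta_a$ is not identically zero gives one group. It consists of the rounds with $X_t\in S$ and $a\in\mathcal A_t$, up to and including the round in which $S$ rejects $a$, if there is one.
- Each round outside all clusters, with $a\in\mathcal A_t$ and $\Delta_a(X_t)>0$, is a group by itself.

Every pair $(t,a)$ from an ordinary round belongs to a group. By Lemma 1, almost surely every round in a group has $\Delta_a(X_t)>0$.

Consider a nonempty group of size $N$, and let $\Sigma$ be its sum of $\Delta_a(X_t)$. In a cluster group, the test of $a$ against $b_S$ did not reject on the first $N-1$ rounds. Lemma 4 gives

$$\Sigma\le2\lambda\sqrt N+M\le3\lambda\sqrt N.\tag{7}$$

This also holds for a group of one round.

Fix $u\le\max\{M,1\}$, and let $N(u)$ be the total size of the groups with mean $\Sigma/N\in(u/2,u]$. We bound it in two ways.

At least half of the rounds in each such group have $0<\Delta_a(X_t)\le2u$. Hence $\mathbb E[\mathbf 1_EN(u)]\lesssim Tu^\alpha$.

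Next, put $m=C'(\lambda/(nu^2))^{\gamma/(\gamma+d)}$, with $C'$ large enough for Lemma 7, and suppose $m\le1$. The groups whose contexts all lie in $\{f\le m\}$ have expected total size $\lesssim nm^\beta$. By Lemma 7 there are $\lessapprox m^{\beta-1-d/\gamma}$ other groups, and by (7) each has size at most $36\lambda^2/u^2$. So

$$\mathbb E[\mathbf 1_EN(u)]\lessapprox nm^\beta+u^{-2}m^{\beta-1-d/\gamma}\lesssim nm^\beta\lessapprox Tm_2(u)^\beta.$$

If $m>1$, the same conclusion follows from $N(u)\le n$. Combining the two bounds, these groups have expected cost

$$\lessapprox Tu\min\{u^\alpha,m_2(u)^\beta\}.\tag{8}$$

Groups with mean at most $1/T$ cost at most $1$ in total. Summing (8) over dyadic $u$ gives $\lessapprox\Phi[m_2]$, which proves part (2) for $\mathcal F_\alpha$.

For $\mathcal G_\alpha$, put $u_0=T^{-1/(\gamma+d+2)}$, and note that

$$m_1(u)/m_2(u)=(u_0/u)^{d(\gamma+d+2)/(\gamma+d)}.$$

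By (8), the groups with mean at most $u_0$ cost $\lessapprox\Phi[m_1\wedge m_2]$. In any other group, at least half of $\Sigma$ comes from rounds with $\Delta_a(X_t)>u_0/2\ge2/T$. These are pairs charged to sides $\ell\gtrsim u_0$, where $m_1(\ell)\lesssim m_2(\ell)$. By (5) and (6), they also cost $\lessapprox\Phi[m_1\wedge m_2]$. Summing over $a$ and using (1) completes the proof. ∎

## E Proof of Theorem 4

**Part (1).** For $\alpha\le1$, we have $\theta(\mathcal H)\le\theta_1\le2/(d+3)$. Thus $1/p\le T^{1-\theta(\mathcal H)}$, and Theorem 3(1) applies.

Let $\alpha>1$. Since $p\le T^{-1/2}$, Theorem 3(2) reduces the claim to

$$\frac{2}{d+3}\,\zeta\le1-\theta(\mathcal H).\tag{9}$$

At $u=T^{-\beta/(\alpha+2\beta)}$, both $m_1(u)^\beta$ and $m_2(u)^\beta$ are at least $(Tu^2)^{-\beta}=u^\alpha$. Hence $\theta(\mathcal H)\le(\alpha+1)\beta/(\alpha+2\beta)$. With $k=d+1$ and $y=\alpha(1/\beta-1)\geq0$, we obtain

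$$1-\theta(\mathcal H)\ge\frac{1+y}{2+\alpha+y},\qquad\zeta=\frac{k+y}{k+\alpha+y}.$$

It follows that

$$\frac{\zeta}{1-\theta(\mathcal H)}\le1+\frac{k+(k-1)\alpha+y}{(1+y)(k+\alpha+y)}\le1+\frac{k+(k-1)\alpha}{k+\alpha}=\frac{k(2+\alpha)}{k+\alpha}.$$

The right side is at most $(k+2)/2$ exactly when $(d-1)(\alpha-d-1)\le0$. This proves (9).

**Part (2).** As $\beta\to1$ and $\gamma\to\infty$,

$$\theta(\mathcal G_1)\to\frac2{d+3},\qquad1-\theta(\mathcal G_\alpha)\to\frac1{2+\alpha},\qquad\zeta\to\frac{d+1}{\alpha+d+1}.$$

Since $(d-1)(\alpha-d-1)>0$, the limits satisfy $\zeta\,\theta(\mathcal G_1)>1-\theta(\mathcal G_\alpha)$. For $\beta$ near $1$, large $\gamma$ and small $\varepsilon>0$, we therefore have

$$\zeta\,(\theta(\mathcal G_1)-\varepsilon)>1-\theta(\mathcal G_\alpha)+\varepsilon.$$

Now apply Theorem 2 with $\alpha_0=1$ and $U=T^{1-\theta(\mathcal G_1)+\varepsilon}$. ∎

## F Proof of Lemmas

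### F.1 Proof of Lemma 1

By Assumption 2, each point of $\Omega$ is the center of a ball $B$ on which $f$ is bounded below by a positive number. Put $\psi_u=\min\{\Delta_a/u,1\}$. This function is $2L/u$-Lipschitz, and its gradient vanishes almost everywhere outside $\{0<\Delta_a<u\}$. By the margin condition,

$$\int_B\|\nabla\psi_u\|\le\frac{2L}{u}\cdot\frac{C_\alpha u^\alpha}{\inf_Bf}\longrightarrow0\qquad(u\to0).$$

By the Poincaré inequality, the $L^1(B)$ limit $\mathbf 1(\Delta_a>0)$ of $\psi_u$ is almost everywhere constant on $B$. As $\Omega$ is connected, the constant is the same for all these balls. If it is zero, continuity gives $\Delta_a=0$ on $\Omega$. It cannot equal one for every arm, since some arm is optimal at each point. ∎

### F.2 Proof of Lemma 2

The bumps have disjoint supports. So $f^{1/\gamma}$ is Lipschitz with constant $\|\nabla\phi\|_\infty/\Lambda$, and Example 2 gives Assumption 2.

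The supports of the bulk and the tail have volumes at most $(4\Lambda)^d$ and $8^dm^{\beta-1}$. For $r\le1$,

$$\mathrm P(f(X)\le r)\le(4\Lambda)^dr+8^dm^{\beta-1}\min\{r,m\}\le\big((4\Lambda)^d+8^d\big)r^\beta.$$

For Assumption 3, let $x$ lie in a bump of width $w$, and first let $r\le w$. Take the cube of side $r/\sqrt d$ that has a corner at $x$ and extends toward the center of the bump in every coordinate. On this cube $f\ge f(x)$, so $\mu(B(x,r))\ge f(x)(r/\sqrt d)^d$. This settles the bulk. By monotonicity in $r$, it also settles tail points when $r\le32\sqrt d\,s$, with a smaller constant.

Finally, suppose $\rho=s$ and $32\sqrt d\,s<r\le1$. Put $j=\lfloor r/(16\sqrt d\,s)\rfloor\le\lceil D/s\rceil$. A cubic subgrid of $j^d$ bumps that includes the bump of $x$ lies inside $B(x,r)$. Its mass is at least $m(js)^d\ge c(d)f(x)r^d$. ∎

### F.3 Proof of Lemma 3

This is Assouad's argument. Take two sign vectors that differ only at $j$. By the chain rule, the divergence between the two histories is at most $2T\int g_j^2d\mu/\sigma^2\le1/2$. Their total variation distance is thus at most $1/2$.

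Fix $t$ and a point $x$ with $g_j(x)>0$. Under one sign it is wrong to pull arm 2 at $x$, and under the other it is wrong not to. Given $X_t=x$, the two error probabilities sum to at least $1/2$, and each error costs $g_j(x)$. Average over uniform signs, integrate over $x$, and sum over $t$ and $j$. ∎

### F.4 Proof of Lemma 4

(i) By the Chernoff bound, a bin of mass $q\le\lambda/(8n)$ is heavy with probability at most $(enq/\lambda)^\lambda\le(enq/\lambda)2^{1-\lambda}$. These probabilities sum to at most $en2^{1-\lambda}/\lambda$. At most $n$ bins have mass at least $2\lambda/n$, and each fails to be heavy with probability at most $e^{-\lambda/4}$.

(ii) Condition on $X_1,\dots,X_{2n}$. This fixes the $O(T\ln T)$ cells that are visited, and it preserves Assumption 1(b). With probability at least $1-2/T$, the noise in every baseline is at most $2\sigma\sqrt{\ln T}$ in absolute value.

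When this bound holds for the baseline of round $t$, every arm $a$ has
$$|\eta_a(X_t)-y_t|\le L\sqrt d+M+2\sigma\sqrt{\ln T}.$$
Multiply $Z_t^{ab}-\eta_b(X_t)+\eta_a(X_t)$ by the predictable indicator of that noise bound. The results are martingale differences, conditionally subgaussian with variance parameter $O(\ln T)$.

The rounds entering each test are selected predictably. For a fixed cell, pair of arms and count $N$, Azuma's inequality bounds the probability of a deviation above $\lambda\sqrt N$ by $2\exp(-c\lambda^2/\ln T)$. A union bound finishes the proof when $C_1$ is large. ∎

### F.5 Proof of Lemma 5

The function $\eta_b-\eta_a$ varies by at most $\omega\ell$ on $Q$. If $Q$ rejects $a$ through $b$, then by Lemma 4 its average over the tested contexts exceeds $\omega\ell$. So it is positive on all of $Q$.

Among $n_\ell$ witnesses, some arm $b$ occurs more than $4\lambda^2/(\omega\ell)^2$ times. For this arm, $\eta_b-\eta_a\ge2\omega\ell$ on $Q$, and the count in (2) satisfies $\omega\ell N>2\lambda\sqrt N$. Thus
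$$\sum Z_t^{ab}\ge2\omega\ell N-\lambda\sqrt N>\omega\ell N+\lambda\sqrt N,$$
and $Q$ rejects $a$. ∎

### F.6 Proof of Lemma 6

Split the values of $f$ dyadically and use Assumption 1(d). For $m\le1$, this gives

$$\operatorname{vol}\{f>m\}\le1+\sum_{j\geq0:\,2^jm\le1}\frac{C_\beta(2^{j+1}m)^\beta}{2^jm}\lesssim m^{\beta-1}\ln(2/m).\tag{10}$$

For $1/T\le m\le1$, let $\mathcal N$ be the number of cubes of side $\ell$ that meet $\{f>m\}$. Then

$$\sum_Q\min\{\mu(Q),v\}\le C_\beta m^\beta+v\mathcal N.\tag{11}$$

If the value of $m$ chosen below exceeds $1$, the lemma is trivial.

*Under Assumption 2.* Put $r=\min\{\ell,\kappa m^{1/\gamma}\}$, and take a maximal $2r$-separated subset of $\{f>m\}$. The open balls of radius $r$ around its points are disjoint and lie in $\{f>m/2\}$. The doubled balls cover $\{f>m\}$, and each meets $O(1)$ cubes. By (10), $\mathcal N\lessapprox m^{\beta-1}(\ell^{-d}+m^{-d/\gamma})$. Now take $m=\max\{v\ell^{-d},v^{\gamma/(\gamma+d)}\}$ in (11).

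*Under Assumption 3.* Call $z$ a *peak* if $f(z)>m$ and $f\le2f(z)$ on $B(z,\ell)$. From any point of $\{f>m\}$ that is not a peak, a step of length at most $\ell$ doubles the density. Since $f\le1/c_0$, every point of $\{f>m\}$ is within $O(\ell\ln T)$ of a peak.

For a peak $z$, the ball $B(z,\ell)$ has mass at least $c_0f(z)\ell^d$. At most half of this amount comes from points with $f\le c_0f(z)/(2v_d)$. Hence $f>c_0m/(2v_d)$ on a subset of the ball of volume at least $c_0\ell^d/4$. By (10), a maximal $2\ell$-separated set of peaks has size $\lessapprox m^{\beta-1}\ell^{-d}$. So $\mathcal N\lessapprox m^{\beta-1}\ell^{-d}$. Take $m=v\ell^{-d}$ in (11). ∎

### F.7 Proof of Lemma 7

Put $m_h=\lambda/(8nh^d)$. Then $\kappa m_h^{1/\gamma}=\sqrt d\,h$ and $m_h\asymp(\lambda/n)^{\gamma/(\gamma+d)}$.

On $E$, every heavy bin contains a point with $f>m_h$. By Assumption 2, $f$ is positive on the closure of that bin. Thus each cluster lies in one component of $\{f>0\}$.

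Let $m\ge\max\{32,2^\gamma\}m_h$ and $f(x)>m$, and put $r=\kappa m^{1/\gamma}\ge2\sqrt d\,h$. Every bin meeting $B(x,r/2)$ lies in $B(x,r)$, where $f>m/2\ge16m_h$. Such a bin has mass at least $2\lambda/n$, so it is heavy. Hence $x$ lies in a cluster containing $B(x,r/2)$.

Every cluster that meets $\{f>m\}$ therefore contains a part of $\{f>m/2\}$ of volume $\gtrsim m^{d/\gamma}$. The clusters are disjoint, so (10) gives the stated count. ∎

### F.8 Proof of Lemma 8

For a round with $\delta_t>1/T$, write $Q(t)=Q_{\ell(\delta_t)}(X_t)$. We first prove the following claim.

*On $E$, once an audit of $Q(t)$ is complete, every arm in $\mathcal A_t$ has been rejected by a cube containing $X_t$.*

Let $a\in\mathcal A_t$ and $\ell=\ell(\delta_t)$. Then $\Delta_a\ge5\omega\ell$ on $Q(t)$. If $a$ is inactive in some round of the audit, a cube containing $Q(t)$ has rejected it. Otherwise all $n_\ell$ rounds are witnesses for $(Q(t),a)$, because an optimal arm is active in each. Lemma 5 then proves the claim.

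Call $t$ a *miss* if it is an ordinary round, $\delta_t>1/T$, and $Q(t)$ has never been under audit. On $E$, every round with $\delta_t>1/T$ is a miss. Indeed, such a round is ordinary, so $Q(t)$ is not currently under audit, and the claim rules out an earlier completed audit.

Moreover, the arms outside $\mathcal A_t$ are already rejected at the point $X_t$. So on $E$, completing a later audit of $Q(t)$ forces the alarm, after which there are no more misses.

For a cube $Q$ of side $\ell$, put $\tau(Q)=\min\{T,n_\ell/\mu(Q)\}$. This bounds the expected duration of its audit within the block. Say that a miss has *class* $k$ if $2^k\le\tau(Q(t))<2^{k+1}$. There are $O(\ln T)$ classes. Fix one, and let $s$ be the first miss of this class at which an audit of $Q(s)$ starts, with $s=\infty$ if there is none.

**Misses up to $s$.** Given everything observed before step 5 of round $t$, a miss $t\le s$ of class $k$ equals $s$ with probability $p\ell(\delta_t)\ge p\delta_t/C_2$. The events $\{s=t\}$ are disjoint. So the expected sum of $\delta_t$ over these misses is at most $C_2/p$.

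**Misses after $s$.** Let $s'$ be the round in which this audit or the block ends. Given the history at $s<\infty$, the expectation of $s'-s$ is less than $2^{k+1}$. On $E$ there is no miss after $s'$. Every miss of class $k$ satisfies $\delta_t\le\varphi(X_t)$, where $\varphi$ is the deterministic function

$$\varphi(x)=C_2\sum_\ell\ell\,\mathbf 1\big(x\in V_\ell,\ \tau(Q_\ell(x))\ge2^k\big).$$

The event $\{s<t\le s'\}$ is determined before $X_t$ is drawn. Therefore

$$\mathbb E\sum_{s<t\le s'}\varphi(X_t)\le2^{k+1}\int\varphi\,d\mu\le2C_2\sum_\ell\ell\sum_Q\tau(Q)\,\mu(Q\cap V_\ell)\lessapprox\max_\ell F_\ell.$$

The last step uses $\tau(Q)\mu(Q\cap V_\ell)\le\min\{T\mu(Q\cap V_\ell),n_\ell\}$. Summing over the classes proves the lemma. ∎

### F.9 Proof of Remark 2

Every bump in Appendix B has height at most $\min\{1,w^\gamma\}$, where $w$ is its width. The densities in the lower bounds therefore lie in a fixed Hölder ball of order $\gamma$.

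The upper bounds use Assumption 2 only in Lemmas 1, 6 and 7. Continuity of $f$ suffices for Lemma 1. For the other two, tile $\mathbb R^d$ by cubes of side $r=cm^{1/\gamma}$. If $c$ is small, then on each tile $f$ is within $m/8$ of a Taylor polynomial $P$ of degree less than $\gamma$.

On a tile that meets $\{f>m\}$, we have $\sup|P|\ge7m/8$. By equivalence of norms on polynomials of bounded degree, $\|\nabla P\|\lesssim\sup|P|/r$ on the tile. So $|P|\ge7m/16$, and hence $f>m/4$, on a fixed fraction of it. By (10), there are $\lessapprox m^{\beta-1-d/\gamma}$ such tiles. Each meets $O(1+(r/\ell)^d)$ cubes of side $\ell$, which gives the bound on $\mathcal N$ needed in Lemma 6.

Within a tile, $\{f>m\}\subseteq\{P\ge m/2\}\subseteq\{f>0\}$. A subset of $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree has a bounded number of connected components (Milnor, 1964). Hence $\{f>m\}$ meets $\lessapprox m^{\beta-1-d/\gamma}$ components of $\{f>0\}$. This is Lemma 7 for the new clusters. ∎
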